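# Optimal Bottlenecks Are Computable in One Dimension, Approximable in Two and Inapproximable from Three On

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning compresses an input into a few coordinates from which a target can be recovered. We ask whether the best worst-case error attainable with $k$ latent coordinates can be computed, when the target is an explicitly given ReLU network and the encoder and decoder may have any size. We answer this question for every $k$. For $k=1$, the optimal error is computable to any precision. For $k=2$, it can be approximated within a constant factor, but no algorithm achieves a factor below two. For $k\ge3$, no algorithm achieves any factor, and it is undecidable whether the bottleneck rank is at most $k$. The same classification holds for autoencoders of polyhedral data sets. We also show that it is undecidable whether five binary classification tasks admit a shared two-dimensional representation.

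## 1 INTRODUCTION

Choosing the dimension of a representation is a basic task in machine learning. An autoencoder needs a code that determines its input approximately. A multi-task model needs shared features on which every task is solvable. A sufficient representation for a classifier must determine its class probabilities. In each case, a target $f$ is to be written, exactly or approximately, as an encoder into $\mathbb R^k$ followed by a decoder.

One may try ever larger encoders and decoders. Their best error converges to the optimum for dimension $k$, but this gives no rule for stopping: a large error may be caused by the bottleneck or by the size of the networks around it. Two established quantities describe the limit, the *bottleneck rank* (Jacot, 2023) and the *manifold width* (DeVore et al., 1989). To our knowledge, it was open in which dimensions the limiting error can be computed or approximated, even with complete knowledge of $f$ and unlimited time.

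We settle this question with three contributions.

(a) We show that the optimal error is computable for $k=1$ and uncomputable for $k=2$. The proof stores the unknowns of a Diophantine equation in the winding numbers of the encoder.

(b) We give a constant-factor approximation algorithm for $k=2$. It enlarges the regions that the encoder may use until the remaining constraints become equations in a free group.

(c) For every $k\ge3$, we show that no algorithm distinguishes targets with an exact bottleneck of dimension $k$ from targets on which every such bottleneck has error at least $1/2$.

## 2 BOTTLENECKS IN REPRESENTATION LEARNING

### 2.1 Problem Setup

All norms are sup norms, and PL means continuous and piecewise linear. A *target* is a PL map $f:X\to\mathbb R^m$ on a non-empty compact polyhedron, given by a triangulation with rational vertices and rational values. On a cube, targets are exactly the ReLU networks with rational weights. Either description can be computed from the other, using the max-min representation of Ovchinnikov (2002).

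**Definition 1.** The *optimal error* in dimension $k$ is
$$E_k(f)=\inf_{g,h}\ \max_{x\in X}\|h(g(x))-f(x)\|,$$
where $g:X\to\mathbb R^k$ and $h:\mathbb R^k\to\mathbb R^m$ are continuous. The *bottleneck rank* $\mathrm{Rank}_{BN}(f)$ is the least $k$ for which $f=h\circ g$ with PL maps $g$ and $h$.

By uniform approximation, $E_k(f)$ is unchanged if $g$ and $h$ must be ReLU networks. When $f$ is the identity, $E_k(f)$ is the optimal error of an autoencoder, that is, the manifold width of $X$.

**Definition 2.** For $C>1$, the problem $\mathrm{Gap}_k(C)$ takes a target $f$ and a rational $\varepsilon>0$. An algorithm *solves* it if it accepts whenever $E_k(f)\le\varepsilon$ and rejects whenever $E_k(f)\ge C\varepsilon$.

### 2.2 Key Concepts

An encoder loses information when it identifies inputs with different targets. We measure this loss by its *oscillation*
$$\mathrm{osc}(g)=\max\{\|f(x)-f(x')\|:g(x)=g(x')\}.$$
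This removes the decoder from the problem.

**Proposition 1.** $E_k(f)=\frac12\inf_g\mathrm{osc}(g)$.

*Proof:* See Appendix A.2. □

A *task* is a pair $(P,N)$ of disjoint compact rational polyhedra in $X$, its positive and negative examples. An encoder *separates* the task if $g(P)\cap g(N)=\emptyset$. Equivalently, some continuous score on the latent space is positive on $g(P)$ and negative on $g(N)$.

## 3 RELATED WORK

The bottleneck rank bounds the weight-decay cost of very deep networks (Jacot, 2023; Ongie and Parhi, 2026). Manifold widths are a standard benchmark for nonlinear approximation (DeVore et al., 1989; Cohen et al., 2022). Topological limits on autoencoders are studied by Batson et al. (2021) and Kvalheim and Sontag (2024). The nearest algorithmic results fall into four groups.

- *Fixed architectures.* Training is $\exists\mathbb R$-complete (Bertschinger et al., 2023), and minimising the number of neurons is NP-hard (Lee, 2026). Questions about networks of a given size are decidable (Tarski, 1951). Here only the width of one layer is bounded.
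- *Exact embeddings.* For the identity, $\mathrm{Rank}_{BN}\le k$ means that $X$ has a PL embedding in $\mathbb R^k$. This is undecidable for $k\ge5$ (Matoušek et al., 2011), but decidable for $k\le3$ (Matoušek et al., 2011, 2018). These results do not address positive error. Our lower bounds begin at $k=2$ and hold on cubes.
- *Extension of maps.* Čadek et al. (2014) proved that extending maps into $S^2$ is undecidable, which we use for $k\ge3$. Filakovský et al. (2020) proposed transferring such results to embeddings through linked spheres. Skopenkov (2023) identified a gap in that argument, concerning the need for linking number $\pm1$. We also use linked spheres, and obtain this number from Proposition 3.
- *Equations in words.* Equations in free groups are decidable (Makanin, 1982), even with rational constraints (Diekert et al., 2005). Schaefer et al. (2003) used word equations to recognise intersection graphs of planar curves. Büchi and Senger (1988) expressed multiplication through commuting words and letter counts. The tori in our reduction are a geometric form of their idea.

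## 4 COMPUTING THE OPTIMAL ERROR

### 4.1 One Latent Dimension

On a fine triangulation, a scalar encoder is essentially determined by the order of its values at the vertices.

**Proposition 2.** *Given a target $f$ and a rational $\eta>0$, one can compute $E_1(f)$ to within $\eta$. Hence $\mathrm{Gap}_1(C)$ is solvable for every $C>1$.*

*Proof:* See Appendix A.2. □

### 4.2 Undecidability in Two Dimensions

In the plane, an encoder also chooses winding numbers, and these are unbounded integers. To do arithmetic with them, we first need a unit.

**Proposition 3.** *Let $0<r<R$, $D=[-R,R]^k$ and $B=[-r,r]^k$. Suppose that a continuous $g:D\to\mathbb R^k$ separates $B$ from $\partial D$, and separates $\{z_i\ge r\}$ from $\{z_i\le-r\}$ for every $i$. Then the Brouwer degree of $g$ at $g(0)$ is $\pm1$.*

*Proof:* See Appendix A.3. □

Surfaces with three boundary circles then add winding numbers, and tori multiply them.

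**Proposition 4.** *No algorithm decides, given five tasks in $[0,1]^5$, whether some continuous encoder into $\mathbb R^2$ separates all of them.*

*Proof:* See Appendix A.3. □

**Corollary 4.1.** *No algorithm distinguishes $E_2(f)\le1/2$ from $E_2(f)=1$ for ReLU networks $f:[0,1]^5\to[-1,1]^5$. In particular, $\mathrm{Gap}_2(2)$ is unsolvable.*

*Proof:* See Appendix A.3. □

### 4.3 Approximation in Two Dimensions

The reduction relies on loops that must avoid two obstacles while adjacent surfaces may cross one of them. With a larger tolerance, this situation can be eliminated. Each simplex of the input is then allowed either a simply connected region or a region whose fundamental group embeds in one common free group.

**Proposition 5.** *One algorithm solves $\mathrm{Gap}_2(70m^2)$ for targets with $m$ outputs, for all $m$ and all polyhedral domains.*

*Proof:* See Appendix A.4. □

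The factor does not depend on the input dimension or the size of $f$. A remark after the proof removes the dependence on $m$ as well, using a theorem of Davies (2025).

### 4.4 Three or More Dimensions

From dimension three on, no tolerance helps.

**Proposition 6.** *Fix $k\ge3$. No algorithm distinguishes $\mathrm{Rank}_{BN}(f)\le k$ from $E_k(f)\ge1/2$ for ReLU networks $f:[0,1]^{k+8}\to\mathbb R^{k+1}$. In particular, $\mathrm{Gap}_k(C)$ is unsolvable for every $C$.*

*Proof:* See Appendix A.5. □

Thus the smallest dimension of an exactly sufficient representation is uncomputable, whether representations are required to be PL or only continuous. The preceding results have two further consequences.

**Corollary 6.1.** *The statements about $\mathrm{Gap}_k$ above remain true when $f$ is the identity on a polyhedron homeomorphic to a ball.*

**Corollary 6.2.** *Fix $k\ge2$. There is no computable function $\Phi$ such that every input $(f,\varepsilon)$ of length $n$ with $E_k(f)\le\varepsilon$ admits a ReLU encoder into $\mathbb R^k$ and a ReLU decoder with at most $\Phi(n)$ neurons and error below $2\varepsilon$.*

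*Proof:* See Appendix A.6. □

## 5 DISCUSSION AND CONCLUSION

The optimal error of a bottleneck is computable in one dimension, only approximable in two, and inapproximable in three or more. From dimension two on, no computable amount of overparameterisation guarantees that a near-optimal encoder and decoder are available.

The results have two limitations. 1) They concern worst-case error over a continuous domain. On a finite sample, one latent coordinate always suffices. 2) The algorithms establish decidability and are far from efficient.

Two questions remain open. 1) We do not know the best approximation factor for $k=2$. 2) We do not know whether the exact condition $\mathrm{Rank}_{BN}(f)\le2$ is decidable.

## References

Batson, J., Haaf, C. G., Kahn, Y., and Roberts, D. A. (2021). Topological obstructions to autoencoding. *J. High Energy Phys.*

Bertschinger, D., Hertrich, C., Jungeblut, P., Miltzow, T., and Weber, S. (2023). Training fully connected neural networks is $\exists\mathbb R$-complete. *NeurIPS*.

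Büchi, J. R. and Senger, S. (1988). Definability in the existential theory of concatenation and undecidable extensions of this theory. *Z. Math. Logik Grundlag. Math.*, 34.

Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L., and Wagner, U. (2014). Extendability of continuous maps is undecidable. *Discrete Comput. Geom.*, 51.

Cohen, A., DeVore, R., Petrova, G., and Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Found. Comput. Math.*, 22.

Davies, J. (2025). String graphs are quasi-isometric to planar graphs. arXiv preprint.

Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer.

DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.*, 63.

Diekert, V., Gutiérrez, C., and Hagenah, C. (2005). The existential theory of equations with rational constraints in free groups is PSPACE-complete. *Inform. and Comput.*, 202.

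Filakovský, M., Wagner, U., and Zhechev, S. (2020). Embeddability of simplicial complexes is undecidable. *SODA*.

Jacot, A. (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*.

Kvalheim, M. D. and Sontag, E. D. (2024). Why should autoencoders work? *TMLR*.

Lee, S. (2026). NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313.

Makanin, G. S. (1982). Equations in a free group. *Izv. Akad. Nauk SSSR Ser. Mat.*, 46.

Matiyasevich, Y. (1970). Enumerable sets are Diophantine. *Dokl. Akad. Nauk SSSR*, 191.

Matoušek, J., Sedgwick, E., Tancer, M., and Wagner, U. (2018). Embeddability in the 3-sphere is decidable. *J. ACM*, 65.

Matoušek, J., Tancer, M., and Wagner, U. (2011). Hardness of embedding simplicial complexes in $\mathbb R^d$. *J. Eur. Math. Soc.*, 13.

Ongie, G. and Parhi, R. (2026). Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.

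Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.*, 43.

Schaefer, M., Sedgwick, E., and Štefankovič, D. (2003). Recognizing string graphs in NP. *J. Comput. System Sci.*, 67.

Skopenkov, A. (2023). Extendability of simplicial maps is undecidable. *Discrete Comput. Geom.*, 69.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Zeeman, E. C. (1964). Relative simplicial approximation. *Proc. Cambridge Philos. Soc.*, 60.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Results Used

Cohomology has integer coefficients. Besides textbook topology, we use the following facts.

**(F1)** It is undecidable whether a finite system of equations of the forms $x_a+x_b=x_c$ and $x_ax_b=x_cx_0$ has an integer solution with $x_0=1$. This is the theorem of Matiyasevich (1970), with one unknown for each intermediate value of a polynomial. The equations are homogeneous, so allowing $x_0=\pm1$ gives the same problem.

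**(F2)** Let $D\subset\mathbb R^k$ be a cube. Let $g:D\to\mathbb R^k$ and $\varphi:\mathbb R^k\to\mathbb R^k$ be continuous, with $0\notin\varphi(g(\partial D))$. Then
$$\deg(\varphi\circ g,D,0)=\sum_W\deg(g,D,W)\deg(\varphi,W,0),$$
where $W$ ranges over the bounded components of $\mathbb R^k\setminus g(\partial D)$ (Deimling, 1985, Theorem 5.1).

**(F3)** It is decidable whether a finite system of equations in a free group has a solution in which each unknown lies in a given rational subset (Diekert et al., 2005). A rational subset is the image of a regular language.

**(F4)** It is undecidable whether a finite complex of dimension at most four retracts onto a given subcomplex that is a subdivided 2-sphere (Čadek et al., 2014; for this form see Filakovský et al., 2020, and Skopenkov, 2023).

**(F5)** If $\dim L\le4$ and $\beta\in H^2(L)$ satisfies $\beta^2=0$, then $\beta$ is the pullback of a generator under a map $L\to S^2$. Indeed, the first Postnikov invariant of $S^2$ is the cup square, and all later obstructions lie in degrees at least five.

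**(F6)** A continuous map of finite complexes that is simplicial on a subcomplex can be replaced by a simplicial map on a rational subdivision, with no change on that subcomplex (Zeeman, 1964).

### A.2 Oscillation and Scalar Encoders

**Proposition 1.** $E_k(f)=\frac12\inf_g\mathrm{osc}(g)$.

*Proof:* By the triangle inequality, every decoder for $g$ has error at least $\mathrm{osc}(g)/2$.

Conversely, let $\omega>\mathrm{osc}(g)$. By compactness, there is $\delta>0$ such that $\|g(x)-g(x')\|\le\delta$ implies $\|f(x)-f(x')\|\le\omega$. With $\Lambda=\mathrm{diam}f(X)/\delta$, all pairs therefore satisfy
$$\|f(x)-f(x')\|\le\omega+\Lambda\|g(x)-g(x')\|.$$
As in McShane's extension formula, put
$$h_i(z)=\min_x\{f_i(x)+\Lambda\|z-g(x)\|\}+\omega/2.$$
At $z=g(x')$, the minimum lies between $f_i(x')-\omega$ and $f_i(x')$. Hence the continuous decoder $h$ has error at most $\omega/2$. □

**Proposition 2.** *$E_1(f)$ is computable to within any $\eta>0$.*

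*Proof:* Subdivide $X$ until $\mathrm{diam}f(\sigma)\le\eta$ for each simplex $\sigma$. For each ordering of the vertices, let $g'$ interpolate their ranks linearly. Compute $\mathrm{osc}(g')$ by linear programming over pairs of simplices, and let $\omega$ be the least value found. Then $E_1(f)\le\omega/2$.

Now take any continuous $g:X\to\mathbb R$ and order the vertices by their values under $g$, breaking ties arbitrarily. If $g'(\sigma)$ meets $g'(\tau)$, then the intervals spanned by the $g$-values of their vertices meet. By connectedness, $g(\sigma)$ meets $g(\tau)$. Thus $\mathrm{osc}(g')\le\mathrm{osc}(g)+2\eta$, and so $\omega/2\le E_1(f)+\eta$. □

### A.3 Arithmetic With Winding Numbers

**Proposition 3.** *Under the stated separation conditions, $\deg(g,D,g(0))=\pm1$.*

*Proof:* Choose continuous functions $\varphi_i:\mathbb R^k\to[-1,1]$ equal to $1$ on $g(\{z_i\ge r\})$ and to $-1$ on $g(\{z_i\le-r\})$. All zeros of $\varphi\circ g$ lie in $B$.

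On the faces $z_i=\pm R$, the coordinate $\varphi_i(g(z))$ has the sign of $z_i$. The linear homotopy from $\varphi\circ g$ to the identity therefore has no zero on $\partial D$, and $\deg(\varphi\circ g,D,0)=1$.

Apply (F2). If the term of $W$ is non-zero, then $W\subset g(D)$ and $W$ contains a zero of $\varphi$. Hence $W$ meets $g(B)$. Since $g(B)$ is connected and misses $g(\partial D)$, only the component containing $g(0)$ can contribute. Thus $\deg(g,D,g(0))$ divides $1$. □

**Proposition 4.** *Separability of five tasks in $[0,1]^5$ by an encoder into $\mathbb R^2$ is undecidable.*

*Proof:* Take a system as in (F1).

**Construction.** Let $D=[-2,2]^2$ and $B=[-1,1]^2$, and fix distinct rational points $p_1,p_2\in B$. Take disjoint oriented circles $\gamma_a$, one for each unknown. Here $\gamma_0=\partial D$, oriented anticlockwise, and the other circles are disjoint from $D$. Attach the following surfaces.

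- For each equation $x_a+x_b=x_c$, attach a sphere with three holes whose oriented boundary is $\gamma_a+\gamma_b-\gamma_c$. It has *type 1*.
- For each equation $x_ax_b=x_cx_0$, take a new torus $\mathbb R^2/\mathbb Z^2$ with coordinate circles $\lambda$ and $\mu$. Attach cylinders of *type 1* with oriented boundaries $\lambda-\gamma_a$ and $\mu-\gamma_c$. Attach cylinders of *type 2* with oriented boundaries $\lambda-\gamma_0$ and $\mu-\gamma_b$.

The result is a finite 2-complex $L$, which we can triangulate. Placing its vertices at rational points of the moment curve embeds it in $[0,1]^5$.

Let $L_0=\bigcup_a\gamma_a$. For $i=1,2$, let $L_i$ be the union of $L_0$, all tori and all surfaces of type $i$. The five tasks are
$$\big(D\cap\{z_i\ge1\},\,D\cap\{z_i\le-1\}\big)_{i=1,2},\qquad(B,L_0),\qquad\big(\{p_i\},L_i\big)_{i=1,2}.$$

**A solution gives an encoder.** Take a solution with $x_0=1$. Let $g$ be the identity on $D$, and let it wrap $\gamma_a$ around $\partial D$ exactly $x_a$ times.

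For the torus of an equation $x_ax_b=x_cx_0$, choose a loop $\ell:\mathbb R/\mathbb Z\to\mathbb R^2\setminus\{p_1,p_2\}$ with winding numbers $(x_a,1)$ about $(p_1,p_2)$. Put $g(s,t)=\ell(s+x_bt)$. Then $g|_\lambda$ has winding numbers $(x_a,x_0)$, and $g|_\mu$ has winding numbers $(x_ax_b,x_b)=(x_c,x_b)$.

The boundary of each surface of type $i$ now has total winding number zero about $p_i$. Since $\mathbb R^2\setminus\{p_i\}\simeq S^1$, the map extends over that surface while avoiding $p_i$. It separates all five tasks, and it extends to the cube by Tietze's theorem.

**An encoder gives a solution.** Let $g$ separate the tasks. The connected set $g(B)$ misses $g(\gamma_a)$, so $g|_{\gamma_a}$ has the same winding number $x_a$ about all its points. By Proposition 3, $x_0=\pm1$.

Put $q_i=g(p_i)$. The image of a surface of type $i$ avoids $q_i$, so its boundary has total winding number zero about $q_i$. This gives every additive equation. It also shows that $g|_\lambda$ and $g|_\mu$ have winding vectors $(x_a,x_0)$ and $(x_c,x_b)$ about $(q_1,q_2)$.

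The image of the torus avoids both points. The two loops therefore commute in the free group $\pi_1(\mathbb R^2\setminus\{q_1,q_2\})$, so they are powers of one element. Their winding vectors are linearly dependent, which gives $x_ax_b=x_cx_0$. This argument also covers $q_1=q_2$. □

**Corollary 4.1.** *The cases $E_2(f)\le1/2$ and $E_2(f)=1$ cannot be distinguished.*

*Proof:* Let $(P_j,N_j)_{j\le5}$ be the tasks. Triangulate the cube so that all ten sets are subcomplexes. After one barycentric subdivision they are full: each contains every simplex whose vertices it contains. Let $b_v(x)$ be the barycentric coordinates, put $b_P=\sum_{v\in P}b_v$, and define
$$f_j=(12b_{P_j}-11)_+-(12b_{N_j}-11)_+.$$
Then $f_j\in[-1,1]$, with $f_j=1$ on $P_j$ and $f_j=-1$ on $N_j$. If no encoder separates the tasks, every encoder has oscillation $2$, and $E_2(f)=1$.

Suppose instead that $g$ separates them. Let $\rho(x)$ be the point whose barycentric coordinates are proportional to $(b_v(x)-1/12)_+$. This defines a continuous map, because some coordinate is at least $1/6$.

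If $f_j(x)>0$, every vertex outside $P_j$ has coordinate below $1/12$, so $\rho(x)\in P_j$. Likewise, $f_j(x)<0$ implies $\rho(x)\in N_j$. Hence $g\circ\rho$ never identifies points at which $f_j$ has opposite strict signs. Its oscillation is at most $1$, and $E_2(f)\le1/2$. □

### A.4 The Approximation Algorithm

**Proposition 5.** *$\mathrm{Gap}_2(70m^2)$ is solvable.*

*Proof:* Choose a triangulation $K$ of $X$ with $\mathrm{diam}f(\sigma)\le\varepsilon$ for every simplex. Let $n$ be its number of non-empty simplices. Fix rational points $y_\sigma\in f(\sigma)$, and put
$$\kappa=(m+1)(6m+11)\varepsilon.$$

A *chart* consists of a simplicial 2-sphere $M$ with at most $8n+1$ vertices, a set $\Pi$ of its vertices, a vertex $\infty\in\Pi$, and a set $U_\sigma\subset M\setminus\{\infty\}$ for each $\sigma\in K$. Each $U_\sigma$ is non-empty, open, connected and a union of open simplices. We require:

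- **(C1)** If $\sigma\subset\tau$, then $U_\sigma\subset U_\tau$.
- **(C2)** If $U_\sigma$ meets $U_\tau$, then $\|y_\sigma-y_\tau\|\le4\kappa$.
- **(C3)** If $U_\sigma$ meets $\Pi$, its complement is connected. Otherwise, every component of its complement meets $\Pi$.

A chart is *realisable* if some continuous $g:X\to M$ satisfies $g(\sigma)\subset U_\sigma$ for all $\sigma$. The algorithm lists the finitely many charts and accepts if one is realisable.

If it accepts, then $g$ maps into $M\setminus\{\infty\}\cong\mathbb R^2$, and $\mathrm{osc}(g)\le4\kappa+2\varepsilon$ by (C2). Hence
$$E_2(f)\le2\kappa+\varepsilon=(12m^2+34m+23)\varepsilon<70m^2\varepsilon.$$
Step 1 shows that realisability is decidable. Steps 2–4 construct a realisable chart when $E_2(f)\le\varepsilon$.

**Step 1: deciding realisability.** Let $K_0$ consist of the simplices with $U_\sigma\cap\Pi=\emptyset$. By (C1), it is a subcomplex. For $\sigma\notin K_0$, condition (C3) makes $U_\sigma$ a simply connected planar domain, hence contractible.

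For $\sigma\in K_0$, the map $\pi_1(U_\sigma)\to\pi_1(M\setminus\Pi)$ is injective. To see this, choose one point of $\Pi$ in each component of $M\setminus U_\sigma$, forming a set $\Pi'$. These components are connected non-separating subcomplexes, so they have disjoint regular neighbourhoods that are discs. The inclusion $U_\sigma\to M\setminus\Pi'$ is therefore a homotopy equivalence, and it factors through $M\setminus\Pi$.

Let $\Gamma\subset M$ be the dual graph. Join each point of $\Pi\setminus\{\infty\}$ to $\infty$ by a polygonal cut, with the cuts in general position with respect to $\Gamma$ and disjoint except at $\infty$. Signed crossings of the cuts assign to each walk in $\Gamma$ an element of the free group $\mathbb F$ on $\Pi\setminus\{\infty\}$. A closed walk is null-homotopic in $M\setminus\Pi$ exactly when its element is trivial.

Order the vertices $v$ of $K_0$, and choose for each a vertex $a_v$ of $\Gamma$ in $U_v$. For an edge $uv$ with $u<v$, let $A_{uv}\subset\mathbb F$ consist of the elements of walks from $a_u$ to $a_v$ inside $U_{uv}$. This is a rational subset. We claim that the chart is realisable exactly when the following system is solvable:
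$$\xi_{uv}\in A_{uv}\ \text{ for each edge of }K_0,\qquad\xi_{uv}\xi_{vw}=\xi_{uw}\ \text{ for each triangle }u<v<w\text{ of }K_0.$$

Given $g$, join $a_v$ to $g(v)$ inside $U_v$. The resulting path from $a_u$ to $a_v$ along $g(uv)$ is homotopic inside $U_{uv}$ to a walk in $\Gamma$. These walks solve the system, since $g$ fills each triangle of $K_0$ outside $\Pi$.

Given a solution, map the edges of $K_0$ to corresponding walks. The boundary of a triangle $\tau\in K_0$ is then null-homotopic in $M\setminus\Pi$, hence in $U_\tau$. We can therefore fill it inside $U_\tau$. The remaining simplices can be filled in order of dimension. Outside $K_0$, their sets $U_\sigma$ are contractible. Inside $K_0$, they have dimension at least three, and planar domains have $\pi_i=0$ for $i\ge2$.

This proves the claim, and (F3) decides realisability.

**Step 2: a partition into few connected parts.** Suppose $E_2(f)\le\varepsilon$. Choose a PL encoder $g$ with $\mathrm{osc}(g)\le3\varepsilon$, and write $I_\sigma=g(\sigma)$. Then
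$$I_\sigma\cap I_\tau\ne\emptyset\implies\|y_\sigma-y_\tau\|\le5\varepsilon.\tag{1}$$
Triangulate a large triangle around $g(X)$ so that each $I_\sigma$ is a subcomplex. Coning its boundary to $\infty$ gives a triangulation $T$ of the sphere, whose size we cannot bound.

We colour $K$ using the shifted grids of dimension theory. For $j=0,\dots,m$, grid $j$ consists of the hyperplanes in $\mathbb R^m$ on which some coordinate lies in $6\varepsilon(j+(m+1)\mathbb Z)$. Give $\sigma$ a colour $j$ such that $y_\sigma$ is at distance at least $3\varepsilon$ from grid $j$. Each coordinate excludes at most one colour, so this is possible.

A *cluster* of colour $j$ is a component of the union of the sets $I_\sigma$ of that colour. By (1), the points $y_\sigma$ of its members lie in one cell of grid $j$. They are therefore within $\omega=6(m+1)\varepsilon$ of each other.

We assign vertices of $T$ to connected, labelled parts in rounds $j=0,\dots,m$. In round $j$, treat each cluster of colour $j$ as follows.

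- If none of its vertices is assigned, make them a new part, labelled by $y_\sigma$ for one member $\sigma$.
- Otherwise, repeatedly add an unassigned vertex to the part of an assigned neighbour, using edges of the cluster, until all its vertices are assigned.

We claim that after round $j$, every assigned vertex $v$ and every $\sigma$ with $v\in I_\sigma$ satisfy
$$\|\mathrm{label}(v)-y_\sigma\|\le(j+1)(\omega+5\varepsilon).\tag{2}$$
Consider a vertex $v$ assigned in round $j$. By (1), $y_\sigma$ is within $\omega+5\varepsilon$ of $y_\tau$ for every member $\tau$ of the cluster being treated. This proves (2) if the part is new. Otherwise, the part met this cluster before round $j$, because clusters of one colour are disjoint. By induction, its label is within $j(\omega+5\varepsilon)$ of some such $y_\tau$, and (2) follows.

At the end there are at most $n$ parts, and the bound in (2) is $\kappa$. Add the remaining vertices other than $\infty$ to adjacent parts, one at a time. These vertices lie in no $I_\sigma$. Finally, make $\{\infty\}$ a separate part.

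**Step 3: a small triangulation.** The *region* of a part is the union of the closed dual cells of its vertices. A subcomplex meets the dual cell of $v$ only if it contains $v$. Thus $I_\sigma$ misses the region of $\infty$, and it meets only regions with labels within $\kappa$ of $y_\sigma$.

The boundaries between regions form a plane graph with vertices of degree two or three. It has one face for each part, since parts are connected. Suppose it has $p$ vertices of degree three and $c$ components. Euler's formula gives $p/2+c\le n$.

Discard the vertices of degree two. Then put two vertices on each arc between vertices of degree three, and three vertices on each circular component. This gives a simple plane graph with at most $4p+3c\le8n$ vertices. Add $\infty$ and complete the graph to a triangulation $M$ of the sphere. Every region is a subcomplex of $M$.

Remove from $M$ all regions that $I_\sigma$ misses, and let $O_\sigma$ be the component of the remainder containing $I_\sigma$. These sets are open, connected unions of open simplices. They avoid $\infty$ and satisfy (C1). A common point of $O_\sigma$ and $O_\tau$ lies in a region met by both $I_\sigma$ and $I_\tau$. Therefore
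$$O_\sigma\cap O_\tau\ne\emptyset\implies\|y_\sigma-y_\tau\|\le2\kappa.\tag{3}$$

**Step 4: choosing $\Pi$ and filling holes.** Let $d$ be the distance in the intersection graph of the sets $O_\sigma$, possibly infinite. A *hole* of $O_\sigma$ is a component of $M\setminus O_\sigma$ that does not contain $\infty$. It is *deep* if it meets some $O_\tau$ with $d(\sigma,\tau)\ge3$. Let $\Pi$ be the set of vertices of $M$ that lie in no set $O_\rho$ having a deep hole. Note that $\infty\in\Pi$.

*Every deep hole meets $\Pi$.* Otherwise, take a counterexample $W$ that is minimal under inclusion, say a hole of $O_\sigma$. Let $O_\tau$ meet $W$, with $d(\sigma,\tau)\ge3$. Since $O_\tau$ is connected and misses $O_\sigma$, it lies in $W$.

Take a vertex $v$ of an open triangle in $O_\tau$. As $W$ is closed, $v\in W$, and so $v\notin\Pi$. Hence $v$ lies in some $O_\rho$ having a deep hole. The open set $O_\rho$ meets the triangle, so $d(\rho,\tau)\le1$ and $d(\rho,\sigma)\ge2$. It follows that $O_\rho\subset W$.

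The set $M\setminus W$ is connected, contains $\infty$ and misses $O_\rho$. All holes of $O_\rho$ therefore lie in $W\setminus O_\rho$. Its deep hole is a smaller counterexample, which is a contradiction.

Now define $U_\sigma$. If $O_\sigma$ meets $\Pi$, add all its holes to it. Otherwise, add the holes that miss $\Pi$. No added hole is deep: in the first case by the definition of $\Pi$, and in the second by the claim. The sets $U_\sigma$ are open and connected, and they satisfy (C3). We check the other two conditions.

- *(C1).* Let $\sigma\subset\tau$. Each component of $M\setminus O_\tau$ lies in a component of $M\setminus O_\sigma$. If $O_\tau$ meets $\Pi$, then $M\setminus U_\tau$ is the component containing $\infty$, so it misses $U_\sigma$. Otherwise, neither $O_\tau$ nor $O_\sigma$ meets $\Pi$. Each component of $M\setminus U_\tau$ contains a point of $\Pi$, so again it misses $U_\sigma$.
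- *(C2).* Let $d(\sigma,\tau)\ge3$. Since no added hole is deep, $O_\tau$ misses $U_\sigma$ and $O_\sigma$ misses $U_\tau$. Thus
$$U_\sigma\cap U_\tau=(U_\sigma\setminus O_\sigma)\cap(U_\tau\setminus O_\tau).$$
The left side is open and the right side is closed. This set omits $\infty$, so it is empty. Hence $U_\sigma$ meets $U_\tau$ only if $d(\sigma,\tau)\le2$, and (3) gives (C2).

Finally, $g(\sigma)\subset O_\sigma\subset U_\sigma$, so the chart is realisable. □

**Remark.** The output dimension enters only through the colouring in Step 2. Davies (2025) shows that string graphs have Assouad–Nagata dimension at most two. In particular, there is an absolute constant $D_0$ such that every finite intersection graph of connected planar polyhedra has a 3-colouring in which any two vertices of a monochromatic component are at graph distance at most $D_0$. With this colouring, Step 2 has three rounds and $\omega=5D_0\varepsilon$. Taking $\kappa=15(D_0+1)\varepsilon$ then gives an absolute approximation factor. No other statement depends on this remark.

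### A.5 Inapproximability in Higher Dimensions

**Proposition 6.** *For $k\ge3$, the cases $\mathrm{Rank}_{BN}(f)\le k$ and $E_k(f)\ge1/2$ cannot be distinguished.*

*Proof:* Take an instance $S\subset L$ of (F4). After subdivision, identify $S$ with the boundary of $B=[-1,1]^3$.

**Construction.** The cone over $L$ contains the cone over $S$, which we identify with $B$, with apex $0$. Let $\Omega$ be the union of this cone and $D=[-9,9]^3$, glued along $B$. It is contractible and has dimension at most five. Define two PL maps on $\Omega$.

- The map $u:\Omega\to\mathbb R^3$ vanishes on the cone. On $D$, it is given by $u_i(z)=\mathrm{sign}(z_i)(|z_i|-1)_+$.
- The function $s:\Omega\to[0,1]$ decreases linearly along the cone, from $1$ at the apex to $0$ on $L$. On $D$, it equals $(1-\|z\|)_+$.

Put $j=k-3$ and $Q_r=[-r,r]^j$. When $j=0$, this is a point with empty boundary. Define
$$\tilde f:\Omega\times Q_9\to\mathbb R^{k+1},\qquad\tilde f(x,y)=(u(x),y,s(x)).$$

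Embed $\Omega$ in $[0,1]^{11}$ using the moment curve. A contractible subpolyhedron is a retract of the cube. By (F6), a rational PL retraction $\pi$ exists, so exhaustive search finds one. The target is $f(x,y)=\tilde f(\pi(x),y)$, with its domain rescaled to $[0,1]^{k+8}$.

**A retraction gives an exact bottleneck.** If $L$ retracts onto $S$, choose a PL retraction by (F6). Extend it conically, and by the identity on $D$. This gives a PL map $e:\Omega\to D$ with $u\circ e=u$ and $s\circ e=s$. Hence $f$ factors exactly through the encoder $(e(\pi(x)),y)\in\mathbb R^k$, with a PL decoder given by the formulas for $u$ and $s$ on $D$.

**Small error gives a retraction.** Suppose $E_k(f)<1/2$. By restriction, $\tilde f$ has an encoder $g$ and a decoder with error below $1/2$. Thus $g$ separates any two points whose targets differ by at least $1$. On $D\times Q_9=[-9,9]^k$ we have $\|u(z)-z\|\le1$, so
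$$\|z-z'\|\ge3\implies g(z)\ne g(z').\tag{4}$$
We construct a class $\beta\in H^2(L)$ that has square zero and evaluates to $\pm1$ on $S$.

- *Definition of $\beta$.* Let $J\subset D$ be the segment from $0$ to $(6,0,0)$, and let $Z=\partial(J\times Q_3)$, an oriented $j$-cycle. Each point of $Z$ has $s=1$, or $u_1=5$, or $\|y\|=3$. Therefore $g(Z)$ misses the images of both
$$L\times Q_1\qquad\text{and}\qquad\{z\in D:1\le\|z\|\le3\}\times\{0\}.\tag{5}$$
Put $V=\mathbb R^k\setminus g(Z)$. Pull back a generator of $H^{k-1}(\mathbb R^k\setminus\{0\})$ along the map $(v,z)\mapsto v-g(z)$ on $V\times Z$. Its slant product with $[Z]$ is the linking class $\alpha\in H^2(V)$. Let $\beta$ be the pullback of $\alpha$ under $x\mapsto g(x,0)$.

- *The value on $S$.* Up to sign, $\langle\beta,[S]\rangle$ is the degree of $(a,z)\mapsto g(a)-g(z)$ on $(S\times\{0\})\times Z$. By (5), expanding $S$ to $3S$ does not change this degree. All pairs then satisfy $\|a-z\|\ge3$. By (4), the homotopy
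$$g(a-tz)-g(z-tz),\qquad0\le t\le1,$$
never vanishes, since its arguments stay in $[-9,9]^k$ and differ by $a-z$. It ends at the composition of $(a,z)\mapsto a-z$ with the map $w\mapsto g(w)-g(0)$ on the shell $3\le\|w\|\le9$. The first map has degree $\pm1$, because the disc $J\times Q_3$ meets $3S\times\{0\}$ transversally in one point. The second has degree $\pm1$ by (4) and Proposition 3, with $R=9$ and $r=2$. Hence $\langle\beta,[S]\rangle=\pm1$.

- *The square.* Let $\varphi:\mathbb R^k\to\mathbb R^j$ be the part of the decoder that predicts $y$, and put $V'=V\setminus\varphi^{-1}(0)$. Let $\nu\in H^j(V,V')$ be the pullback under $\varphi$ of a generator of $H^j(\mathbb R^j,\mathbb R^j\setminus\{0\})$. Open subsets of $\mathbb R^k$ have no cohomology in degrees $k$ and above. The exact sequence of the pair therefore gives
$$\alpha^2\nu\in H^{k+1}(V,V')=0.$$
Since $\|\varphi(g(x,y))-y\|<1/2$, the encoder maps $(L\times Q_1,L\times\partial Q_1)$ into $(V,V')$. Moreover, $\varphi\circ g$ is linearly homotopic to the projection onto $y$, as a map of pairs. Pulling back gives $\beta^2\times\theta=0$, where $\theta$ generates $H^j(Q_1,\partial Q_1)$. The cross product with $\theta$ is an isomorphism, so $\beta^2=0$.

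By (F5), some map $L\to S$ has degree $\pm1$ on $S$. After composing with a reflection if necessary, its restriction to $S$ is homotopic to the identity. The homotopy extension property then gives a retraction.

Thus $\mathrm{Rank}_{BN}(f)\le k$ if $L$ retracts onto $S$, and $E_k(f)\ge1/2$ otherwise. By (F4), these cases cannot be distinguished. For $\mathrm{Gap}_k(C)$, take a positive rational $\varepsilon\le1/(2C)$. □

### A.6 Autoencoders and Network Size

**Corollary 6.1.** *The classification holds for identity targets.*

*Proof:* The algorithms already cover all polyhedral domains. For the lower bounds, take an instance $(f,\varepsilon)$ on $[0,1]^d$ and put
$$P=\{(f(x),\varepsilon x):x\in[0,1]^d\}.$$
This rational polyhedron is homeomorphic to the cube, so encoders on the two spaces correspond. Dropping the last $d$ outputs of a decoder, or setting them to zero, gives
$$E_k(f)\le E_k(\mathrm{id}_P)\le\max\{E_k(f),\varepsilon\}.$$
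Both cases of the gap problem are therefore preserved. □

**Corollary 6.2.** *For $k\ge2$, the size of near-optimal networks has no computable bound.*

*Proof:* Suppose that $\Phi$ exists. There are finitely many architectures with at most $\Phi(n)$ neurons. For each, the existence of real weights with error below $2\varepsilon$ on all of $X$ is a first-order statement over the reals, and is decidable (Tarski, 1951). Accepting when one of these statements is true would solve $\mathrm{Gap}_k(2)$. This contradicts Corollary 4.1 for $k=2$ and Proposition 6 for $k\ge3$. □
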